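# A SHORT PROOF AND A CORRECTION OF THE REGRET BOUND FOR VAW-ENSEMBLED DISCOUNTED VAW EXPERTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rokhlin and Karapetyants (2025) stated a dynamic regret bound for discounted Vovk-Azoury-Warmuth (VAW) forecasters aggregated by a VAW meta-learner. We show that this bound, as printed, is false, even up to a constant factor. We prove it with one change: the squared hint errors are replaced by their least nonincreasing majorant. The algorithm, the assumptions, all constants and the rate $O((\ln T)^2+\sqrt{TP_T(\mathbf u)})$ are retained. The proof rests on one elementary lemma, which covers both the experts and the meta-learner, and it uses no earlier regret bound.

*2010 Mathematics Subject Classification.* Primary 68W27; Secondary 68Q32.

*Key words and phrases.* Vovk-Azoury-Warmuth algorithm; discounting; dynamic regret; counterexample.

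## 1. Introduction

When the law of a data stream changes over time, it is natural to compare an online learner with a moving sequence of decisions $\mathbf u=(u_1,\dots,u_T)$. The resulting dynamic regret is usually estimated through the path length $P_T(\mathbf u)$ of this sequence [15]. For convex Lipschitz losses on a bounded set its minimax order is $\sqrt{T(1+P_T(\mathbf u))}$ [14].

In linear regression with quadratic loss, the VAW forecaster [2, 10] has logarithmic regret against any fixed vector. Jacobsen and Cutkosky [4] equipped it with a discount factor and with hints $\tilde y_t$ for the labels $y_t$, obtaining the DVAW forecaster. Rokhlin and Karapetyants [7] proposed to learn the discount factor by feeding the predictions of several DVAW experts to an ordinary VAW forecaster. Their main result [7, Theorem 3.2], restated in [8], bounds the dynamic regret of this ensemble, called VE-DVAW. Its leading term is proportional to $\sqrt{P_T(\mathbf u)\Delta_{1:T}^2}$, where $\Delta_{1:T}^2=\sum_t(y_t-\tilde y_t)^2$.

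The argument in [7] imports the static VAW bound and the dynamic bound of [4, Theorem 3.1]. The latter is derived through mirror descent and Bregman divergences. The simplest alternative known to us is due to Xie, Zhang, Zhao and Zhou [12], for zero hints. They rescale the data, apply a static VAW bound at every horizon, and convert these estimates by a discounted-to-dynamic reduction based on [1]. Both routes arrive at a single-expert inequality that turns out to be false (Example 4.1).

In this paper we show that [7, Theorem 3.2] itself is false (Proposition 4.2), so it cannot be proved verbatim. What we prove (Theorem 3.2) is the same inequality with $\Delta_{1:T}^2$ replaced by $\sum_t\max_{s\ge t}(y_s-\tilde y_s)^2$. The proof needs no mirror descent, rescaling, reduction or separate static bound. We compute exactly how far the forecaster is from minimizing the discounted cumulative loss, and telescope (Lemma 3.1). This one lemma controls the regret of the experts, the size of their predictions, and the regret of the meta-learner.

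The ingredients have precedents. Following the minimum of the cumulative loss is classical for static regret [2, 3]; see also [5] and [6, Chapter 7]. A one-step identity for least squares with forgetting is used in [11], where the iterates are assumed bounded. The comparator drift term comes from [4], and its estimate by path length from [7]. Unweighted determinant estimates like (3.3) appear in [9, 13]. The aggregation step is a condensed form of the one in [7].

## 2. Preliminaries

We keep the setting of [7]. At round $t=1,\dots,T$ the learner sees $x_t\in\mathbb R^d$ and a hint $\tilde y_t$, makes a prediction $\hat y_t$, and then sees $y_t$. It is assumed that
$$\|x_t\|_2\le a,\qquad |y_t|\le Y,\qquad |\tilde y_t|\le\widetilde Y,\qquad \tilde y_1=0.$$
With $\ell_t(w)=\frac12(\langle w,x_t\rangle-y_t)^2$, the dynamic regret and the path length are
$$R_T(\mathbf u)=\frac12\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T\ell_t(u_t),\qquad P_T(\mathbf u)=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|_2 .$$

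For $\gamma\in(0,1]$ and $\lambda>0$ define the discounted cumulative loss $F_t$ and its Hessian $\Sigma_t$ by
$$F_0(w)=\frac\lambda2\|w\|_2^2,\quad F_t=\gamma F_{t-1}+\ell_t;\qquad \Sigma_0=\lambda I,\quad \Sigma_t=\gamma\Sigma_{t-1}+x_tx_t^\top .$$
The DVAW forecaster $\mathscr A_\gamma(\lambda)$ predicts $\langle w_t,x_t\rangle$, where
$$w_t=\operatorname*{argmin}_{w\in\mathbb R^d}\Big\{\gamma F_{t-1}(w)+\frac12(\langle w,x_t\rangle-\tilde y_t)^2\Big\}=\Sigma_t^{-1}\Big(\tilde y_tx_t+\sum_{s<t}\gamma^{t-s}y_sx_s\Big).\tag{2.1}$$
The VAW forecaster $\mathscr A(\lambda)$ is the case $\gamma=1$ with zero hints. The forecaster $\mathscr A_0(\lambda)$ simply predicts $\tilde y_t$.

We write
$$\Delta_t^2=(y_t-\tilde y_t)^2,\qquad \Delta_{1:T}^2=\sum_{t=1}^T\Delta_t^2,\qquad D_t=\max_{t\le s\le T}\Delta_s^2,\qquad D_{1:T}=\sum_{t=1}^TD_t .$$
Thus $D_1=\max_t\Delta_t^2$ and $\Delta_{1:T}^2\le D_{1:T}\le TD_1\le T(Y+\widetilde Y)^2$.

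Three facts from linear algebra will be used. If $F$ is a quadratic function on $\mathbb R^d$ with positive definite Hessian $\Sigma$, then
$$F(w)-\min F=\tfrac12\nabla F(w)^\top\Sigma^{-1}\nabla F(w),\tag{2.2}$$
$$\det(\Sigma-xx^\top)=(1-x^\top\Sigma^{-1}x)\det\Sigma,\qquad \det\Sigma\le(\operatorname{tr}\Sigma/d)^d.\tag{2.3}$$

## 3. A direct regret bound and the VAW-ensembled algorithm

**Lemma 3.1.** *Let $\|u_t\|_2\le R$ and $\gamma\in(0,1)$. Put*
$$\eta=\frac{\gamma}{1-\gamma},\qquad L=a(aR+Y),\qquad \Lambda=d\ln\Big(1+\frac{\sum_{t=1}^T\|x_t\|_2^2}{\lambda d}\Big).$$
*Then*
$$R_T^{\mathscr A_\gamma(\lambda)}(\mathbf u)\le\frac\lambda2R^2+\frac12D_1\Lambda+(\lambda R+\eta L)P_T(\mathbf u)+\frac d{2\eta}D_{1:T}.\tag{3.1}$$
*For $\gamma=1$ and a constant sequence $\mathbf u$, the bound holds without the last two terms.*

*Proof.* Put $G_t=F_t-\min F_t\ge0$ and $h_t=x_t^\top\Sigma_t^{-1}x_t\ge0$. The optimality condition in (2.1) says that $\nabla F_t(w_t)=(\tilde y_t-y_t)x_t$. Hence $G_t(w_t)=\frac12\Delta_t^2h_t$ by (2.2). Since $\ell_t$ and $G_t-\gamma G_{t-1}$ differ by a constant,
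$$\begin{aligned}\ell_t(w_t)-\ell_t(u_t)&=G_t(w_t)-\gamma G_{t-1}(w_t)+\gamma G_{t-1}(u_t)-G_t(u_t)\\&\le\tfrac12D_th_t+\gamma G_{t-1}(u_t)-\gamma G_t(u_t).\end{aligned}$$
Summing, and using $\gamma G_0(u_1)\le\lambda R^2/2$ and $G_T\ge0$, we get
$$R_T(\mathbf u)\le\frac\lambda2R^2+\sum_{t=1}^{T-1}\gamma\big(G_t(u_{t+1})-G_t(u_t)\big)+\frac12\sum_{t=1}^TD_th_t.\tag{3.2}$$
On the ball of radius $R$ we have $\|\nabla\ell_s\|_2\le L$, and so $\gamma\|\nabla G_t\|_2\le\lambda R+(\gamma+\gamma^2+\cdots)L$. Thus the first sum in (3.2) is at most $(\lambda R+\eta L)P_T(\mathbf u)$.

For the second sum, apply (2.3) to $\gamma\Sigma_{s-1}=\Sigma_s-x_sx_s^\top$:
$$\gamma^d\det\Sigma_{s-1}=(1-h_s)\det\Sigma_s\le e^{-h_s}\det\Sigma_s .$$
Take logarithms and add. Since $\ln(1/\gamma)\le1/\eta$ and $\operatorname{tr}\Sigma_t\le\lambda d+\sum_{s=1}^T\|x_s\|_2^2$,
$$\sum_{s=1}^th_s\le dt\ln\frac1\gamma+\ln\frac{\det\Sigma_t}{\lambda^d}\le\frac{dt}\eta+\Lambda.\tag{3.3}$$
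Multiplying (3.3) by $D_t-D_{t+1}\ge0$, where $D_{T+1}=0$, and summing over $t$ gives $\sum_tD_th_t\le dD_{1:T}/\eta+D_1\Lambda$. This proves (3.1).

If $\gamma=1$ and $\mathbf u$ is constant, the first sum in (3.2) vanishes and (3.3) holds with $1/\eta=0$. □

We now recall the VE-DVAW algorithm of [7], whose grid comes from [4]. Fix $b>1$ and let
$$\mathscr S_\eta=\{\min(2db^i,dT):i\in\mathbb Z_+\},\qquad \mathscr S_\gamma=\{0\}\cup\Big\{\frac\eta{1+\eta}:\eta\in\mathscr S_\eta\Big\}.$$
List $\mathscr S_\gamma$ as $\gamma_0=0,\gamma_1,\dots,\gamma_{M-1}$, so that $M=O(\log_bT)$. Let $z_{t,k}$ be the prediction of $\mathscr A_{\gamma_k}(\overline\lambda)$ at round $t$. The ensemble runs $\mathscr A(\lambda)$ on the features $z_t=(z_{t,0},\dots,z_{t,M-1})$ and the labels $y_t$.

**Theorem 3.2.** *If $\|u_t\|_2\le R$ for all $t$, then the regret of VE-DVAW satisfies*
$$\begin{aligned}R_T(\mathbf u)\le{}&\frac\lambda2+\frac{MY^2}2\ln\Big(1+\frac{Z_T^2}{\lambda M}\Big)\\&+(1+b)\sqrt{\frac d2a(aR+Y)P_T(\mathbf u)D_{1:T}}+\frac12(Y+\widetilde Y)^2\\&+\overline\lambda RP_T(\mathbf u)+\frac d2\max_{1\le t\le T}\Delta_t^2\,\ln\Big(1+\frac{a^2T}{\overline\lambda d}\Big)+\frac{\overline\lambda}2R^2,\end{aligned}\tag{3.4}$$
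*where*
$$Z_T^2=\big[(M-1)((Y+\widetilde Y)^2+4Y^2)+\widetilde Y^2\big]T+2(M-1)d(Y+\widetilde Y)^2\ln\Big(1+\frac{a^2T}{\overline\lambda d}\Big).$$
*Consequently, if $\overline\lambda\propto1/T$, then as $T\to\infty$*
$$R_T(\mathbf u)=O\Big((MY^2+d(Y+\widetilde Y)^2)\ln T+(1+b)\sqrt{da(aR+Y)P_T(\mathbf u)D_{1:T}}\Big),\tag{3.5}$$
*which is $O((\ln T)^2+\sqrt{TP_T(\mathbf u)})$.*

*Proof.* For every $k$, the regret of the ensemble is the regret of the meta-learner against the basis vector $e_k$ plus the regret of expert $k$ against $\mathbf u$.

(1) *The meta-learner.* We first check that $\sum_t\|z_t\|_2^2\le Z_T^2$. For $T=1$ this holds because $z_1=0$. For $T\ge2$ every grid point satisfies $\eta\ge2d$. The inequality $z^2\le2(z-y)^2+2y^2$ and Lemma 3.1 with $\mathbf u=\mathbf 0$, $R=0$ then give, for $k\ge1$,
$$\sum_{t=1}^Tz_{t,k}^2\le4R_T^{\mathscr A_{\gamma_k}(\overline\lambda)}(\mathbf 0)+4Y^2T\le(Y+\widetilde Y)^2\Big(T+2d\ln\Big(1+\frac{a^2T}{\overline\lambda d}\Big)\Big)+4Y^2T.$$
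Adding these bounds and $\sum_tz_{t,0}^2\le\widetilde Y^2T$ yields $Z_T^2$. Now apply Lemma 3.1 in dimension $M$, with $\gamma=1$, zero hints and the comparator $e_k$. It bounds the meta-learner's regret by the first line of (3.4), for every $k$.

(2) *A good expert.* Put $A=LP_T(\mathbf u)$ and $B=dD_{1:T}/2$, and let $C\ge0$ be the third line of (3.4). We need an expert with regret at most
$$(1+b)\sqrt{AB}+\tfrac12(Y+\widetilde Y)^2+C.$$
If $\sqrt B<2d\sqrt A$, expert $0$ will do, since its entire loss is at most $B/d\le2\sqrt{AB}$.

Otherwise take the largest $\eta\in\mathscr S_\eta$ with $\eta\sqrt A\le\sqrt B$. By Lemma 3.1 the corresponding expert has regret at most $\sqrt{AB}+B/\eta+C$. If $\eta=dT$, then $B/\eta\le\frac12(Y+\widetilde Y)^2$. If $\eta<dT$, maximality gives $\sqrt B<b\eta\sqrt A$, so $B/\eta\le b\sqrt{AB}$. This proves (3.4).

Finally, for $\overline\lambda\propto1/T$ we have $Z_T^2/M=O(T)$ and $\overline\lambda RP_T(\mathbf u)\le2\overline\lambda R^2T=O(1)$, which gives (3.5). □

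**Remark 3.3.** The statement of [7, Theorem 3.2] is (3.4) and (3.5) with $\Delta_{1:T}^2$ in place of $D_{1:T}$. The two versions coincide for static comparators. They also coincide whenever $\Delta_t^2$ is nonincreasing, for instance for labels $\pm Y$ and zero hints. If $\Delta_{1:T}^2\ge\kappa T\max_t\Delta_t^2$ with $\kappa>0$, their square-root terms differ by a factor of at most $\kappa^{-1/2}$. The rate announced in [7, Remark 3.3 and Section 5] holds with no additional condition.

## 4. Counterexamples

Throughout this section $d=a=Y=R=1$ and all hints are zero. The data consist of blocks of $K$ rounds, of two kinds.

- **Test block.** Here $u_t=1$. In the first $K-1$ rounds $(x_t,y_t)=(0,0)$. In the last one, called a *test round*, $(x_t,y_t)=(1,1)$.
- **Null block.** Here $u_t=0$ and $(x_t,y_t)=(1,0)$ in all $K$ rounds.

Since $y_t=u_tx_t$, the comparator has zero loss. The quantity $\Delta_{1:T}^2$ equals the number of test rounds.

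Let $\gamma\in(0,1)$ and $q=\gamma^K$. By (2.1), at a test round $t$ the DVAW prediction is
$$w_t=\frac{\theta_t}{\Sigma_t},\qquad \theta_t=\sum_{\text{test rounds }s<t}\gamma^{t-s}.$$
Test rounds occur at multiples of $K$, so $\theta_t\le q/(1-q)$. Also $\Sigma_t\ge1+\theta_t$. Therefore
$$0\le w_t\le q.\tag{4.1}$$

**Example 4.1** (a single expert). Take $\gamma=0.9$, $K=7$, and $n$ test blocks. Then $P_T(\mathbf u)=0$ and $q<1/2$, so by (4.1) the regret is at least $n/8$. However, the explicit bounds in [4, Theorem 3.1], [7, Lemma 3.1] and [12, Theorem 2] are each at most $n/18+O(\ln n)$. All three fail for large $n$.

These bounds would follow from
$$h_t\le d\ln\frac1\gamma+\ln\frac{\det\Sigma_t}{\det\Sigma_{t-1}}$$
if, after multiplying by $\Delta_t^2$, one could raise the coefficient of the last logarithm to $\max_s\Delta_s^2$. But under discounting this logarithm can be negative. Summation by parts with the monotone weights $D_t$ avoids the problem.

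Example 4.1 does not yet refute the ensemble bound, because another expert, or a linear combination of experts, might predict well. Inserting null blocks defeats all discount factors at once.

**Proposition 4.2.** *Fix $b>1$, $\lambda>0$, $c>0$ and $\widetilde Y\ge0$, and let $\overline\lambda=c$ or $\overline\lambda=c/T$. For every $H>0$ there are instances, with arbitrarily large $T$, on which the regret of VE-DVAW exceeds $H$ times the right-hand side of (3.4) with $\Delta_{1:T}^2$ in place of $D_{1:T}$. The same substitution makes (3.5) false.*

*Proof.* Fix an integer $m\ge1$, let $n$ be a large multiple of $m$, and put $K=mn^{m+2}$. A *cycle* is one null block followed by $m$ test blocks. Take $n/m$ cycles. Then
$$T=(m+1)n^{m+3},\qquad \Delta_{1:T}^2=n,\qquad P_T(\mathbf u)\le2n/m,\qquad M=O(\ln n).$$
All asymptotic statements below refer to $n\to\infty$ with $m$ fixed.

(1) *The experts.* Fix $\gamma\in(0,1)$ and a test round $t$. For each test round $s<t$, the null block of its cycle lies within the $(m+1)K$ rounds preceding $s$. This block therefore contributes at least $Kq^{m+1}\gamma^{t-s}$ to $\Sigma_t$. Summing over $s$ counts each null block at most $m$ times, so
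$$Kq^{m+1}\theta_t\le m\Sigma_t .$$
Together with (4.1), this gives
$$w_t^{m+2}\le q^{m+1}w_t\le m/K=n^{-(m+2)}.$$
Thus $0\le w_t\le1/n$, whatever $\gamma$ is. Expert $0$ predicts zero. Hence $\|z_t\|_2\le\sqrt M/n$ at every test round.

(2) *The meta-learner.* Its prediction is
$$\hat y_t=z_t^\top\Big(\lambda I+\sum_{s\le t}z_sz_s^\top\Big)^{-1}\sum_{s<t}y_sz_s .$$
The inverse matrix has norm at most $1/\lambda$. Only test rounds contribute to the last sum, so its norm is at most $\sqrt M$. Therefore $|\hat y_t|\le M/(\lambda n)=o(1)$ at all $n$ test rounds, where the label is $1$. It follows that
$$R_T(\mathbf u)\ge\big(\tfrac12-o(1)\big)n .$$

(3) *The claimed bound.* With $\Delta_{1:T}^2$ in place of $D_{1:T}$, the right-hand side of (3.4) is at most
$$\Big((1+b)\sqrt{\frac2m}+\frac{2c}m\Big)n+O((\ln n)^2).$$
Likewise, the expression inside $O(\cdot)$ in (3.5) is at most $2(1+b)n/\sqrt m+O((\ln n)^2)$. Choose $m$ so that both coefficients of $n$ are less than $1/(2H)$, and let $n\to\infty$. □

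## 5. Conclusion

The dynamic regret of VE-DVAW can be analyzed from the single identity $F_t(w_t)-\min F_t=\frac12\Delta_t^2x_t^\top\Sigma_t^{-1}x_t$, which applies at both levels of the ensemble. It yields the bound of [7] with the original constants, once $\Delta_{1:T}^2$ is replaced by $D_{1:T}$. In particular, the rate $O((\ln T)^2+\sqrt{TP_T(\mathbf u)})$ is valid.

Proposition 4.2 shows that some correction is necessary, although we do not claim that $D_{1:T}$ is the smallest possible substitute. The counterexample uses very long horizons with rare hint errors, and it has no bearing on the experiments reported in [7].
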